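\documentclass[letterpaper,11pt]{amsart}
\title{A Short Proof of the Waiting Time Formulas for Accumulating Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\rmpa}{\mathrm{pa}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\exit}{\mathrm{Exit}}
\newcommand{\calc}{\mathcal{C}}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Beerenwinkel and Sullivant that
provides the E-step of the EM algorithm for censored continuous time
conjunctive Bayesian networks.  The proof rests on the fact that the path
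probabilities of a random walk on order ideals add up to one.  Used at
shifted rates, this fact evaluates a Laplace transform in one line and
identifies the walk with the network.  No joint density, change of
variables, or induction on restarted exponential clocks is needed.  The
formulas for genotype probabilities and for the expected total waiting
time follow at the same time.
\end{abstract}

\maketitle


\section{Introduction}

Tumors progress, and viruses escape from drugs, by collecting mutations
that are rarely lost again.  Some of these mutations become advantageous
only after others are in place.  A clinical sample shows which mutations
are present, but usually not when they arose, so their rates have to be
estimated from incomplete data.

The continuous time conjunctive Bayesian network (CT-CBN) of \citet{BS}
is a model for this situation.  The mutations form a partially ordered
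set (poset), and each one appears an exponential time after the last of
its predecessors.  Rates are fitted by an EM algorithm.  Its E-step is an
exact formula for the expected delay of a mutation, given partial
information on the order of events.  This formula, Theorem~4.3 in the
arXiv version whose numbering we use, is what we regard as the main
theorem of that paper.  It has two companions, for the probability of an
observation (Theorem~4.1) and for the expected total waiting time
(Theorem~2.4).

In this paper, we derive all three formulas from one short computation.
We start from a random walk for which they are evident, and we check that
its delays are independent exponential variables.  Their Laplace transform
turns out to be the required product, multiplied by the total probability
of the same walk with other rates.

The CT-CBN grew out of the discrete model of \citet{BES}, and it has been
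extended to noisy observations \citep{Gerstung} and to large sets of
mutations \citep{Montazeri}.  The fact that it can be described by a random
walk is well known.  For a poset without relations, this is the
representation of exponential order statistics of \citet{Renyi} and, with
unequal rates, of \citet{Nevzorov}.  \citet{KA} treat project networks
with exponential durations as Markov chains.  \citet[Section~3]{BS} use
the Markov chain description without proof, and
\citet[Proposition~2.4]{RS} establish it for last passage percolation on
locally finite posets.

We know two ways of arriving at this description or at the formulas.
One is to integrate the joint density over a simplicial cone for each
linear extension, as in \citet{BS}; the same cones are studied by
\citet{AC}.  The other is the textbook induction with competing exponential
clocks; see \citet{Norris}, and \citet{Struminsky} for a general version.
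Our argument runs in the opposite direction, from the walk to the clocks.
That is the direction of Meyer's random time change theorem
\citep[see][]{BN}, which we do not use.  Reading a Laplace transform off a
normalization at a shifted parameter is a standard device for exponential
families \citep{Barndorff}.  Our contribution is the observation that
this device, applied to the discrete steps of the walk, replaces both the
integration and the induction.

Section~2 defines the model.  For completeness it also proves the one
remaining theorem of \citet{BS}, on the maximum likelihood poset, which is
not needed later.  Section~3 identifies the model with the walk, and
Section~4 treats censoring.  The whole proof of the main theorem consists
of Proposition~\ref{prop:walk} and the few lines under
Theorems~\ref{thm:prob} and~\ref{thm:Estep}.  Section~5 compares it with
the earlier arguments.


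\section{Continuous Time Conjunctive Bayesian Networks}

In this section, we fix notation and recall the model.  Let $P$ be a poset
with $m \geq 1$ elements, called events, and let
$\rmpa(i) = \{ j \in P : j \prec i \}$.  A set $S \subseteq P$ is an
\emph{order ideal} if $\rmpa(i) \subseteq S$ for all $i \in S$.  The order
ideals form a lattice $J(P)$.  We write $\calc(J(P))$ for the set of its
maximal chains
\[
   C : \quad \emptyset = C_0 \subset C_1 \subset \cdots \subset C_m = P,
\]
in which each step adds one event.  The events that can be added to an
order ideal $S$ make up the set
\[
   \exit(S) = \{ i \in P \setminus S : \rmpa(i) \subseteq S \},
\]
which is nonempty unless $S = P$.  Put $\iota(i,S) = 1$ if
$i \in \exit(S)$ and $\iota(i,S) = 0$ otherwise.  For any vector
$\theta \in \rr^P$ and any $T \subseteq P$, put
$\theta_T = \sum_{i \in T} \theta_i$.

A poset $Q$ on the same set \emph{refines} $P$ if it contains all relations
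of $P$.  A vector $t \in \rr^P_{>0}$ is \emph{compatible} with $Q$, written
$t \vdash Q$, if $t_j < t_i$ for all relations $j \prec i$ of $Q$.

\begin{ex} \label{ex:running}
Our running example has three events $1, 2, s$ and the single relation
$1 \prec 2$.  Its three maximal chains add the events in the orders $12s$,
$1s2$, and $s12$.  Along the second chain the exit sets are $\{1,s\}$,
$\{2,s\}$, and $\{2\}$.
\end{ex}

Fix rates $\lambda \in \rr^P_{>0}$ and independent \emph{delays}
$Z_i \sim \Exp(\lambda_i)$.  The CT-CBN is the distribution of the vector
$X$ defined by
\begin{equation} \label{eq:model}
   X_i = \max_{j \in \rmpa(i)} X_j + Z_i, \qquad i \in P,
\end{equation}
where an empty maximum is zero.  Solving these equations from the bottom of
the poset upward shows that they have a unique solution $X = \Phi(Z)$, with
$\Phi$ continuous.

The next result is Theorem~2.3 of \citet{BS}.  It is the only place where
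a joint density appears.

\begin{thm} \label{thm:MLposet}
For fully observed data $T_1, \ldots, T_N \in \rr^m_{>0}$, $N \geq 1$,
there is a largest poset compatible with every $T_k$, and it maximizes the
likelihood.
\end{thm}

\begin{proof}
Define $P^*$ by setting $j \prec i$ whenever $t_{kj} < t_{ki}$ for all $k$.
This is a poset, and the posets compatible with the data are exactly those
that it refines.  By (\ref{eq:model}), an observation $t$ has likelihood
\[
   \prod_{i} \lambda_i
   \exp \Big( - \lambda_i t_i + \lambda_i \max_{j \in \rmpa(i)} t_j \Big)
\]
under $P$ if $t \vdash P$, and zero otherwise.  Passing from a compatible
poset to $P^*$ cannot decrease any of the maxima.  Hence $P^*$ is optimal
for each fixed $\lambda$, and so also after maximizing over $\lambda$.
\end{proof}

\begin{rmk}
Other posets may tie with $P^*$.  For the data $(1,2,3,4)$ and $(3,2,1,4)$,
deleting the relation $2 \prec 4$ leaves the likelihood unchanged.
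\end{rmk}


\section{Relation to a Random Walk on Order Ideals}

In this section, we show that the CT-CBN records the times at which a
random walk on $J(P)$ picks up the events.  The walk starts at $\emptyset$.
From $S \neq P$, it adds the event $j \in \exit(S)$ with probability
$\lambda_j / \lambda_{\exit(S)}$.  Its path
$\Gamma = (\Gamma_0, \ldots, \Gamma_m)$ is a maximal chain.  Every event is
added exactly once, so $\Gamma = C$ with probability
\[
   w_\lambda(C) = \prod_{i \in P} \lambda_i \cdot
                  \prod_{k=0}^{m-1} \frac{1}{\lambda_{\exit(C_k)}}.
\]
The walk can be run with any positive rates, and therefore
\begin{equation} \label{eq:one}
   \sum_{C \in \calc(J(P))} w_\mu(C) = 1
   \qquad \mbox{for every } \mu \in \rr^P_{>0}.
\end{equation}

Given $\Gamma = C$, draw independent variables
$U_k \sim \Exp(\lambda_{\exit(C_k)})$ for $k = 0, \ldots, m-1$, and let the
walk spend time $U_k$ at $C_k$.  Event $i$ is then added at time
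\[
   Y_i = \sum_{k \,:\, i \notin \Gamma_k} U_k .
\]

\begin{prop} \label{prop:walk}
The vectors $Y$ and $X$ have the same distribution.
\end{prop}

The idea of the proof is that taking a Laplace transform turns the weights
$w_\lambda$ into weights $w_\mu$, whose sum we know.  We use one standard
fact: a probability distribution on $\rr^m_{\geq 0}$ is determined by the
values of its Laplace transform on $\rr^m_{\geq 0}$
\citep[Theorem~5.3]{Kallenberg}.  (After the substitution
$x_i = e^{-t_i}$, this follows from the density of polynomials among the
continuous functions on $[0,1]^m$.)

\begin{proof}
Event $i$ enters the exit set when its last predecessor is added, or at
time zero if it has none.  It stays there until it is added itself.  Thus
the delays of the walk are
\begin{equation} \label{eq:delay}
   W_i := Y_i - \max_{j \in \rmpa(i)} Y_j
        = \sum_{k=0}^{m-1} \iota(i, \Gamma_k) \, U_k .
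\end{equation}
Let $\theta \in \rr^P_{\geq 0}$ and $\mu = \lambda + \theta$.  By
(\ref{eq:delay}), we have
$\sum_i \theta_i W_i = \sum_k \theta_{\exit(\Gamma_k)} U_k$.  Since
$\bbe[e^{-bU}] = a/(a+b)$ for $U \sim \Exp(a)$, conditioning on $\Gamma$
and using (\ref{eq:one}) gives
\begin{equation} \label{eq:laplace}
   \bbe \big[ e^{- \sum_i \theta_i W_i} \big]
   = \sum_C w_\lambda(C) \prod_{k=0}^{m-1}
        \frac{\lambda_{\exit(C_k)}}{\mu_{\exit(C_k)}}
   = \prod_{i \in P} \frac{\lambda_i}{\mu_i} \cdot \sum_C w_\mu(C)
   = \prod_{i \in P} \frac{\lambda_i}{\lambda_i + \theta_i} .
\end{equation}
This is the Laplace transform of $Z$.  So $W$ is distributed as $Z$, and
$Y = \Phi(W)$ is distributed as $X = \Phi(Z)$.
\end{proof}

As a first consequence we obtain Theorem~2.4 of \citet{BS}.

\begin{thm} \label{thm:total}
The time of the last event has mean
\[
   \bbe \Big[ \max_{i \in P} X_i \Big]
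   = \prod_{i \in P} \lambda_i \cdot \sum_{C \in \calc(J(P))}
     \left( \prod_{k=0}^{m-1} \frac{1}{\lambda_{\exit(C_k)}} \right)
     \left( \sum_{k=0}^{m-1} \frac{1}{\lambda_{\exit(C_k)}} \right).
\]
\end{thm}

\begin{proof}
Given $\Gamma = C$, the variable $\max_i Y_i = U_0 + \cdots + U_{m-1}$ has
mean $\sum_k 1/\lambda_{\exit(C_k)}$.  Average with the weights
$w_\lambda(C)$ and apply Proposition~\ref{prop:walk}.
\end{proof}


\section{Censoring}

In this section, we prove the main theorem.  Let $P$ now be a poset of
mutations on $[n] = \{1, \ldots, n\}$, and form $P_s$ by adjoining a
sampling event $s$ that is incomparable to all of them.  We apply
Sections~2 and~3 to $P_s$, so that $m = n+1$.  In particular, $X$, $Y$,
$\rmpa$, $\exit$, and $\iota$ all refer to $P_s$.

To observe the genotype $S \in J(P)$ at time $X_s$ is to learn that
$X \vdash Q_S$, where $Q_S$ is the refinement of $P_s$ that places $s$
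above $S$ and below $[n] \setminus S$.  The results below hold for an
arbitrary refinement $Q$ of $P_s$.  They carry the same numbers as in
\citet{BS}.

\begin{thm} \label{thm:prob}
For every refinement $Q$ of $P_s$,
\[
   \Prob(X \vdash Q) = \lambda_s \lambda_1 \cdots \lambda_n
   \sum_{C \in \calc(J(Q))} \prod_{k=0}^{n} \frac{1}{\lambda_{\exit(C_k)}}
   \; > \; 0 .
\]
\end{thm}

\begin{proof}
The $U_k$ are positive, so $Y_j < Y_i$ if and only if the walk adds $j$
before $i$.  Hence $Y \vdash Q$ if and only if every $\Gamma_k$ is an order
ideal of $Q$, that is,
\begin{equation} \label{eq:event}
   \{ Y \vdash Q \} = \{ \Gamma \in \calc(J(Q)) \} .
\end{equation}
Since $Q$ refines $P_s$, the nonempty set $\calc(J(Q))$ is contained in
$\calc(J(P_s))$.  Sum $w_\lambda(C)$ over this set and apply
Proposition~\ref{prop:walk}.
\end{proof}

\begin{ex}
The poset of Example~\ref{ex:running} is $P_s$ for the chain $1 \prec 2$.
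The genotype $\{1\}$ corresponds to the single path $1s2$, which has
probability
$\lambda_1 \lambda_s / ((\lambda_1 + \lambda_s)(\lambda_2 + \lambda_s))$.
On this path, mutation $2$ lies in the second and third exit sets, so
$W_2 = U_1 + U_2$.  Its expected delay given the genotype is therefore
$1/(\lambda_2 + \lambda_s) + 1/\lambda_2$.
\end{ex}

The E-step asks for such an expected delay for each mutation and each
observation, and the general case is no harder than the example.

\begin{thm}[Main theorem] \label{thm:Estep}
For every refinement $Q$ of $P_s$ and every $i \in P_s$,
\begin{multline*}
   \bbe \Big[ X_i - \max_{j \in \rmpa(i)} X_j \, \Big| \, X \vdash Q \Big] \\
   = \frac{\lambda_s \lambda_1 \cdots \lambda_n}{\Prob(X \vdash Q)}
     \sum_{C \in \calc(J(Q))}
     \left( \prod_{k=0}^{n} \frac{1}{\lambda_{\exit(C_k)}} \right)
     \left( \sum_{k=0}^{n} \frac{\iota(i, C_k)}{\lambda_{\exit(C_k)}} \right).
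\end{multline*}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:walk} and (\ref{eq:event}), the left side equals
$\bbe[ W_i \mid \Gamma \in \calc(J(Q)) ]$.  Under this condition, a chain
$C \in \calc(J(Q))$ has probability $w_\lambda(C) / \Prob(X \vdash Q)$.  By
(\ref{eq:delay}), we have
$\bbe[ W_i \mid \Gamma = C ] = \sum_k \iota(i, C_k) / \lambda_{\exit(C_k)}$.
\end{proof}

The walk also explains the recursion by which Beerenwinkel and Sullivant
evaluate these sums without listing the chains.

\begin{prop} \label{prop:dynamic}
Put $P_\emptyset = 1$ and $E^i_\emptyset = 0$.  For nonempty $S \in J(Q)$,
put
\[
   P_S = \sum_{R} \frac{\lambda_{S \setminus R}}{\lambda_{\exit(R)}} \, P_R,
   \qquad
   E^i_S = \sum_{R} \frac{\lambda_{S \setminus R}}{\lambda_{\exit(R)}}
     \left( E^i_R + \frac{\iota(i,R)}{\lambda_{\exit(R)}} \, P_R \right),
\]
where $R$ runs over the members of $J(Q)$ obtained by deleting one element
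of $S$.  For $S = [n] \cup \{s\}$, the probability in
Theorem~\ref{thm:prob} is $P_S$, and the expectation in
Theorem~\ref{thm:Estep} is $E^i_S / P_S$.
\end{prop}

\begin{proof}
Let $A_S$ be the event that the walk reaches $S$ without having left
$J(Q)$.  Splitting $A_S$ according to the state $R$ visited just before $S$
shows that the quantities
\[
   \Prob(A_S) \qquad \mbox{and} \qquad
   \bbe \bigg[ \mathbf{1}_{A_S} \sum_{k < |S|}
        \frac{\iota(i, \Gamma_k)}{\lambda_{\exit(\Gamma_k)}} \bigg]
\]
satisfy the two recursions.  They have the right initial values, so they
equal $P_S$ and $E^i_S$.  For $S = [n] \cup \{s\}$, the event $A_S$ is
(\ref{eq:event}), and we recover the sums in the two theorems.
\end{proof}


\section{Discussion}

The argument above and the two earlier ones share a piece of bookkeeping,
namely that a delay is the total time spent in the exit set, as in
(\ref{eq:delay}).  They differ in how they find the joint distribution of
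the order of events and the gaps between them.

The original proof writes down the joint density and cuts its domain into
cones.  On each cone it resolves the maxima, changes coordinates, computes
a Jacobian, and evaluates a multiple integral.

The proof by competing clocks is very short if one takes for granted that
(\ref{eq:model}) defines a Markov chain with the stated jump probabilities
and holding times.  But that assertion is Proposition~\ref{prop:walk}, and
it contains all of the difficulty.  To prove it with clocks, one finds the
joint distribution of the first event, its time, and the residual times of
the other running clocks.  One then checks that these residuals, together
with the clocks not yet started, form an independent CT-CBN on a smaller
poset, and concludes by induction.  A third option is to obtain
Theorem~\ref{thm:Estep} by differentiating Theorem~\ref{thm:prob} with
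respect to $\lambda_i$, as one can for any incompletely observed
exponential family \citep{DLR}.  This leaves Theorem~\ref{thm:prob} to be
proved by one of the other two methods.

Here these steps are replaced by the single line (\ref{eq:laplace}), at the
price of the uniqueness theorem for Laplace transforms.  We never have to
derive a conditional distribution, because the law of the holding times
given $\Gamma$ is prescribed.  All that we need to know about an
exponential variable is its Laplace transform and its mean.

The formulas are due to \citet{BS}, and the statement of
Proposition~\ref{prop:walk} is classical.  We are not aware of an earlier
derivation of them by (\ref{eq:laplace}), although we have seen only the
statement, and not the proofs, of the related proposition of \citet{RS}.


\end{document}
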